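# Learning Curves with Multiple Correct Answers: Plateaus and a Continuum of Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Mansouri, Pour, Shaeiri and Wang studied PAC learning when an input has up to $\ell$ correct labels and each example demonstrates one of them. They proved that $\widetilde O(\varepsilon^{-\ell})$ demonstrations suffice for every learnable class, and that the exponent is optimal in the worst case. We ask how far this bound can be improved for an individual class.

The optimal error can stop decreasing for a polynomially long time. We construct one class with five labels such that, for infinitely many $q$, its minimax error is $(1+o(1))/q$ at every sample size from $q^2\log^2q$ to $q^3/\log q$. More generally, lowering the error from $\varepsilon$ to $\varepsilon'\le0.99\varepsilon$ multiplies the sample complexity by $\widetilde\Theta(\varepsilon^{\ell-1}/\varepsilon'^{\ell})$ in the worst case.

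Every real number in $[1,\ell]$ is the exponent of some class. For finite label spaces, the dimension of intersections of about $1/\varepsilon$ hypotheses determines the exponent to within one. For $\ell\ge3$, every value in the resulting window occurs. Finally, no integer-valued dimension narrows the gap between the exponents $1$ and $\ell$.

## 1 Introduction

In realizable classification with one correct answer, halving the error takes about twice as many examples. Up to logarithms, a nontrivial learnable class has sample complexity $d/\varepsilon$ for a dimension $d$. One point of the learning curve therefore determines the rest.

Tasks such as writing a proof have several correct answers, and their training data usually show just one. Hanneke, Mansouri, Pour, Shaeiri and Wang [1] characterized learnability from such *demonstrations*. With at most $\ell$ correct labels per input, they obtained the upper bound $\widetilde O(d\varepsilon^{-\ell})$, where $d$ is a dimension of the intersections of $\ell+1$ hypotheses. They exhibited classes that need order $\varepsilon^{-\ell}$ examples and classes that need only order $1/\varepsilon$.

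This paper studies the learning curves between these two extremes. They can be flat over long stretches, they can follow any intermediate power law, and they are not determined by the dimensions of intersections of any depth.

### 1.1 Learning from Demonstrations

We use the realizable model of [1], with countable instance and label spaces $\mathcal X$ and $\mathcal Y$. A hypothesis $h$ assigns to every input a nonempty set $h(x)$ of at most $\ell$ correct labels. The target $h^\star$ belongs to a known class $\mathcal H$. The learner receives $m$ independent pairs $(x,y)$ from an arbitrary distribution under which $y\in h^\star(x)$. Its error is the probability that its prediction at a fresh input $x$ lies outside $h^\star(x)$. A *full-set* learner instead observes the pairs $(x,h^\star(x))$.

Let $\mathfrak L_m(\mathcal H)$ be the minimax expected error from $m$ demonstrations. Let $m_{\mathcal H}(\varepsilon)$ be the least $m\ge1$ with which some learner always has expected error at most $\varepsilon$. The class is *learnable* if this is finite for all $\varepsilon>0$. By Markov's inequality and boundedness of the error, this is equivalent to PAC learnability.

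The class $\mathcal I_R(\mathcal H)$ consists of the intersections of at most $R$ hypotheses, each restricted to any domain on which it is nonempty. Data for such a target come from its domain.

A class *product-shatters* a finite set $S$ if there are finite families $\mathcal A_x$ of label sets, $x\in S$, each with empty intersection, such that every choice of one set from each family is realized by a hypothesis. The generalized Natarajan dimension is the largest size of such a set. We write $d_R$ for this dimension of $\mathcal I_R(\mathcal H)$.

> *How can the number of demonstrations needed for one fixed class depend on the accuracy?*

### 1.2 Main Results

| Question | Answer | Theorem |
|---|---|---|
| Longest plateau at error $\varepsilon$ | a factor $\widetilde\Theta(1/\varepsilon)$ in sample size | A, B |
| Cost of passing from $\varepsilon$ to $\varepsilon'$ | a factor $\widetilde\Theta(\varepsilon^{\ell-1}/\varepsilon'^{\ell})$ | B |
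| Exponents when $d_R=\Theta(R^\beta)$, $\beta\ge1$, $\ell\ge3$ | exactly $[\beta,\min\{\beta+1,\ell\}]$ | C |
| Loss of any bound by one dimension | at least $\varepsilon^{-a}$, for every $a<\ell-1$ | D |

#### Plateaus

**Theorem A (Plateaus).** *There are a learnable class $\mathcal H$ with five labels and an increasing sequence of integers $q$ along which*
$$\mathfrak L_m(\mathcal H)=\frac{1+o(1)}q\qquad\text{uniformly for}\quad q^2\log^2q\le m\le\frac{q^3}{\log q}.$$

Thus, infinitely often, raising the sample size from $m$ to $m^{3/2-o(1)}$ does not lower the optimal error by even one percent. The next theorem shows that a plateau at height $1/q$ cannot be longer, apart from logarithms.

**Theorem B (The price of accuracy).** *Fix $\ell\ge2$ and $\theta\in(0,1)$. For all sufficiently small $\varepsilon$ and all $0<\varepsilon'\le(1-\theta)\varepsilon$,*
$$\Omega\Bigl(\frac{\varepsilon^{\ell-1}}{\varepsilon'^{\ell}}\Bigr)\le\sup_{\mathcal H}\frac{m_{\mathcal H}(\varepsilon')}{m_{\mathcal H}(\varepsilon)}\le O\Bigl(\frac{\varepsilon^{\ell-1}}{\varepsilon'^{\ell}}\log^3\frac1{\varepsilon'}\Bigr).$$
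*The supremum is over learnable classes with at most $\ell$ correct labels per input. The lower bound uses only $\ell$ labels in total.*

For constant $\varepsilon$, this is the rate $\varepsilon'^{-\ell}$ of [1]. That rate suggests the ratio $(\varepsilon/\varepsilon')^\ell$ in general. The true ratio is larger by a factor $1/\varepsilon$, already with two labels.

#### Exponents

Define the *sample exponent* and the *intersection exponent* of a class by
$$\alpha=\limsup_{\varepsilon\to0}\frac{\log m_{\mathcal H}(\varepsilon)}{\log(1/\varepsilon)},\qquad\beta=\limsup_{R\to\infty}\frac{\log(d_R+1)}{\log R}.$$

**Theorem C (The possible exponents).** *Consider learnable classes over finite label spaces.*

*(a) For every integer $r\ge1$,*
$$d_r\le2\,m_{\mathcal H}\Bigl(\frac1{2(\ell+1)r}\Bigr)\qquad\text{and}\qquad m_{\mathcal H}(1/r)=\widetilde O\bigl(r\,(d_{\ell r+1}+1)\bigr).$$

*(b) If $d_R$ is bounded, then $\alpha\le1$. Otherwise*
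$$1\le\beta\le\alpha\le\min\{\beta+1,\ell\}.\tag{1}$$

*(c) If $\ell\ge3$, every pair satisfying (1) is attained by a class with $m_{\mathcal H}(\varepsilon)=\Theta(\varepsilon^{-\alpha})$ and $d_R=\Theta(R^\beta)$. If $\ell=2$, this holds for the pairs with $\alpha=\beta$ or $\alpha=2$.*

Deep intersections are irrelevant to learnability [1], but they locate the sample exponent to within one. They can do no better. For example, two classes can both have $d_R=\Theta(R)$ while one needs $\Theta(1/\varepsilon)$ demonstrations and the other needs $\Theta(1/\varepsilon^2)$.

#### Limits of Dimensions

**Theorem D (No dimension narrows the gap).** *Let $1\le\beta<\ell$. Suppose that $\mathsf D$ takes values in a countable set and that $m_{\mathcal H}(\varepsilon)\le\Psi(\mathsf D(\mathcal H),\varepsilon)$ for all learnable classes with $\ell$ labels. Then for one such class, along a sequence $\varepsilon\to0$,*
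$$m_{\mathcal H}(\varepsilon)\le\varepsilon^{-1}\log(1/\varepsilon)\qquad\text{and}\qquad\Psi(\mathsf D(\mathcal H),\varepsilon)=\Omega(\varepsilon^{-\beta}).$$

### 1.3 Organization

Sections 2–4 contain related work, an overview and open problems. Section 5 collects tools. Section 6 proves Theorem A and the lower bound of Theorem B. Section 7 proves the upper bound and Theorem C(a,b). Section 8 proves Theorems C(c) and D.

## 2 Related Work

**Learning from demonstrations.** The closest work is [1]. Our guard labels generalize the slices of its grid construction. Our upper bound uses its prediction families and its test for retaining candidates. The new step there is to control conflicts among groups of all sizes at once. For finite classes, Joshi et al. [2] obtain sample complexity $\widetilde O(\log|\mathcal H|/\varepsilon)$. Chakraborty and Ma [3] determine worst-case rates for finite classes with suboptimal demonstrators and multiple responses.

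**Boosting and learning curves.** With one correct label, boosting improves accuracy at nearly linear cost [4]. Theorem B gives the corresponding cost for demonstrations. Abrupt transitions in learning curves have been studied for specific distributions [5]. Our curves are minimax over all distributions and all learners.

**Selective classification.** Goldwasser, Kalai, Kalai and Montasser [6] prove a $\widetilde\Theta(\sqrt{d/m})$ rate for learning with abstention under arbitrary test distributions. Their learner rejects regions that contain many test points and no training points. Our code rule follows a similar principle, and our transversal class with one guard has a similar square-root tradeoff.

**Codes and sparse hypergraphs.** Property (C2) below is a form of list recovery [7], proved by the standard random-coding argument. Subsets of $\mathbb N^j$ with prescribed fractional combinatorial dimension are due to Blei and Körner [8]. We reprove their result in Lemma 2 because we also need sparsity at small scales.

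**Limits of dimensions.** Lechner and Ben-David [9] rule out dimension-based sample bounds for distribution learning, and [1] does so for label sets of unbounded size. For fixed $\ell$ such bounds exist, and Theorem D concerns their tightness.

## 3 Technical Overview

**Why a grid has no plateau.** The hard class of [1] lives on a grid. A subgrid with half the side length has a constant fraction of the points and forces about twice the error. Hardness at one accuracy therefore spreads to nearby accuracies. A plateau needs a hard instance without such subinstances.

**Codes.** We let label $1$ be wrong on the graph of a codeword over $[q]$, and label $0$ be wrong on an arbitrary set disjoint from it. A demonstrated $1$ eliminates every codeword through that input. The code is large enough that many codewords survive, which keeps the error near $1/q$ until a constant fraction of the domain has been seen.

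On the other hand, in any large set of inputs, only $\widetilde O(q)$ codewords occupy noticeably more than a $1/q$ fraction. The learner can check these few against the demonstrations, so it reaches error near $1/q$ early.

To place infinitely many plateaus in one class, large blocks must be easy at small sample sizes. We arrange this with three further labels, whose errors follow a locally sparse hypergraph.

**The upper bound.** Suppose that every label at an input is rejected by a $1/s$ fraction of the candidates. Then $\ell s+1$ random candidates have no common label there with constant probability. Applying this for every $s$ up to order $1/\varepsilon$ bounds the number of inputs at each level of difficulty.

**Exponents.** Restricting the grid to a set of fractional dimension gives $\alpha=\beta$. Hiding one exceptional input in each cell of a partition raises the sample complexity by up to $1/\varepsilon$, although it contributes only one shattered point per cell.

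## 4 Conclusion

The sample complexity of demonstrations at one accuracy determines it at half that error only up to a factor of about $1/\varepsilon$. The sequence $(d_R)$ leaves the same uncertainty. Two questions remain open here.

- ⋆ *Early plateaus.* Our plateaus are nearly longest for their height, and run from $m$ to $m^{3/2-o(1)}$. Can a plateau start earlier and run from $m$ to $m^{2-o(1)}$?
- ⋆ *Two correct labels.* Which pairs with $\beta<\alpha<2$ occur when $\ell=2$? Can one such class have infinitely many polynomially long plateaus?

**AI Statement.** This paper, including its proofs, was written by Claude (Anthropic).

## 5 Preliminaries

Logarithms are natural. Implicit constants may depend on $\ell$, $\theta$ and the prescribed exponents. In the *disjoint product* of classes on disjoint domains, a hypothesis chooses one member of each class independently.

We use three facts from [1].

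- **(F1)** A demonstration learner for $\mathcal H$ with expected error $\varepsilon$ gives a full-set learner for $\mathcal I_R(\mathcal H)$ with the same sample size and expected error at most $R\varepsilon$. As in [1, Lemma 37], pass on the first label of each set and take a union bound over the intersected hypotheses.
- **(F2)** If a class product-shatters $n\ge2$ inputs, every full-set learner with $m$ examples has worst-case expected error at least $(1-1/n)^m/(\ell+1)$ [1, Proposition 23].
- **(F3)** With $k$ labels and generalized Natarajan dimension $d$, expected error $1/(2\ell+2)$ is achievable from $O((d+1)\log((d+2)k))$ full sets [1, Theorem A].

### 5.1 Leave-One-Out Rules

A *rule* receives a finite set $S$ of inputs, an input $x\in S$, and a demonstrated label at every input of $S\setminus\{x\}$. It predicts a label at $x$. Given a target and a correct labeling of $S$, its *mistakes* are the inputs $x\in S$ at which this prediction is wrong.

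**Lemma 1.** *If a rule makes at most $\Delta$ mistakes whenever $|S|\le N$, then some learner with $N-1$ examples has expected error at most $\Delta/N$.*

*Proof.* At a training input, repeat a demonstrated label. Elsewhere, apply the rule to the distinct training inputs and the test input, using the first label in a fixed enumeration of $\mathcal Y$ among those demonstrated at each input.

Fix $N$ examples. Leaving out an example whose input is repeated causes no error. Leaving out any other example changes neither $S$ nor the labels used at the other inputs. So at most $\Delta$ of the $N$ choices cause an error, and exchangeability finishes the proof. ∎

### 5.2 Sparse Hypergraphs and Guards

View $e\in\mathbb N^j$ as an edge with vertices $(1,e_1),\dots,(j,e_j)$. For $\beta\ge1$, a set of edges is *$(K,\beta)$-sparse* if every set of $s$ vertices contains at most $Ks^\beta$ of its edges. Vertex-disjoint unions preserve this property, and $\mathbb N^j$ is $(1,j)$-sparse. An *$n$-box* is a product of $j$ sets of size $n$.

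**Lemma 2.** *Let $1\le\beta<j$. There are $K,\rho>0$ such that for every large $n$ there is a $(K,\beta)$-sparse set $E\subseteq[n]^j$ with $n^\beta/2\le|E|\le2n^\beta$, in which every subset of at most $n^\rho$ edges is $(K,1)$-sparse.*

*Proof.* Keep each edge independently with probability $p=n^{\beta-j}$. The bounds on $|E|$ hold with probability tending to one. The probability that some $s$ vertices contain more than $b$ edges is at most
$$(ejn/s)^s\,(es^jp/b)^b.\tag{2}$$
Choose $K\ge\max\{e,2/(j-\beta)\}$ with $ej(e/K)^K\le1/10$.

- If $s\le n$ and $b=Ks^\beta$, then $es^jp/b=(e/K)(s/n)^{j-\beta}$ and $b\ge Ks$.
- If $s\le n^{(j-\beta)/(2j)}$ and $b=Ks$, then $es^jp/b\le(e/K)n^{-(j-\beta)/2}$.

In both cases (2) is at most $10^{-s}$, so all these events together have probability at most $2/9$. Sets of more than $n$ vertices are covered by $|E|\le2n^\beta$. Take $\rho=(j-\beta)/(3j)$, so that $n^\rho$ edges touch at most $n^{(j-\beta)/(2j)}$ vertices for large $n$. ∎

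Let $\mathcal B$ be a class with labels $\{0,1\}$, and let $\phi:\mathcal X\to\mathbb N^j$. Introduce new labels $z_1,\dots,z_j$, called *guards*. The *guarded class* $\mathcal B^\phi$ consists of
$$h_{b,t}(x)=b(x)\cup\{z_i:\phi_i(x)\ne t_i\},\qquad b\in\mathcal B,\ t\in\mathbb N^j.$$

**Lemma 3.** *Let $j\ge1$ and $|S|\le N$. Suppose that $\phi$ is at most $w$-to-one on $S$ and that $\phi(S)$ is $(K,\beta)$-sparse. One can assign a guard to each input of $S$ so that, for every $t$, at most $j^2(Kw)^{1/\beta}N^{1-1/\beta}$ assigned guards are wrong.*

*Proof.* Suppose that $W\ge1$ inputs are unassigned and that their images touch $s$ vertices. Then $W\le wKs^\beta$. Hence some touched vertex $(i,v)$ belongs to the images of at most
$$jW/s\le j(Kw)^{1/\beta}N^{1-1/\beta}$$
unassigned inputs. Assign $z_i$ to these inputs and repeat. Each vertex is selected at most once, and only the $j$ vertices $(i,t_i)$ cause errors. ∎

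## 6 Plateaus from Codes

### 6.1 The Code Class

Identify a word $c\in[q]^n$ with its graph in $[n]\times[q]$. A *row* is a set $\{a\}\times[q]$, so a word contains one point of each row.

**Lemma 4.** *There is an absolute constant $q_0$ with the following property. For $q\ge q_0$, $q^2/2\le n\le q^3$ and $0<\eta\le1$, there is a finite list of codewords in $[q]^n$, counted with multiplicity, satisfying:*

- **(C1)** *For every $f\in[q]^n$, some codeword is disjoint from $f$. Each point outside $f$ lies on at least a $1/q$ fraction of the codewords disjoint from $f$.*
- **(C2)** *For every $S\subseteq[n]\times[q]$, at most $15\eta^{-2}q\log q$ codewords are heavy for $S$, where $c$ is heavy if*
$$|c\cap S|>(1+\eta)\frac{|S|}q+\frac{12n}{\eta q}.$$

*Proof.* Draw $Q=\lceil e^{5n/q}\rceil\le e^{6n/q}$ independent uniform words.

For (C1), fix $f$ and $x\notin f$. It suffices that
$$Z=\sum_c\mathbf 1\{c\cap f=\emptyset\}\,\bigl(\mathbf 1\{x\in c\}-1/q\bigr)$$
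is positive. The summands are independent and lie in an interval of length one. Their mean is
$$\Bigl(1-\frac1q\Bigr)^n\Bigl(\frac1{q-1}-\frac1q\Bigr)\ge\frac{e^{-2n/q}}{q^2}.$$
Hoeffding's inequality gives $\Pr[Z\le0]\le\exp(-2e^{q/2}/q^4)$. There are at most $q^{q^3+4}$ pairs $(f,x)$, so (C1) fails with probability tending to zero.

For (C2), fix $S$ of size $s\ge1$. The variable $|c\cap S|$ is a sum of independent Bernoulli variables with total mean $s/q$. Thus $\mathbb E(1+\eta)^{|c\cap S|}\le e^{\eta s/q}$. Since $(1+\eta)\log(1+\eta)-\eta\ge\eta^2/3$ and $\log(1+\eta)\ge\eta/2$, Markov's inequality gives
$$\Pr[c\text{ is heavy}]\le e^{-\eta^2s/(3q)-6n/q}\le Q^{-1}e^{-\eta^2s/(3q)}.$$
The probability that at least $L$ codewords are heavy is therefore at most $e^{-L\eta^2s/(3q)}$. For $L>15\eta^{-2}q\log q$, this is at most $q^{-5s}$. There are at most $q^{4s}$ sets of size $s$, so (C2) fails with probability at most $1/(q-1)$. ∎

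The *code class* with parameters $(q,n,\eta)$ has domain $[n]\times[q]$. For each codeword $c$ and each set $F$ disjoint from $c$, it contains
$$b_{c,F}(x)=\begin{cases}\{0\},&x\in c,\\ \{1\},&x\in F,\\ \{0,1\},&\text{otherwise.}\end{cases}$$

In the next two lemmas, $\mathcal H$ is a disjoint product of finitely many copies of this class, guarded by a map $\phi$ into $[q]^j$, where $j\ge0$. Put
$$\Gamma=\frac{12n}{\eta q}+\frac{15q\log q}{\eta^2}.$$

**Lemma 5 (The code rule).** *There is a rule for $\mathcal H$ that makes at most $(1+\eta)|S|/q+p\Gamma+jq$ mistakes on every set $S$ meeting $p$ copies.*

*Proof.* Let $S'$ be the part of $S$ in the copy containing $x$. Use the first applicable step.

1. If $z_i$ was demonstrated at some $x'\ne x$ with $\phi_i(x')=\phi_i(x)$, predict $z_i$.
2. If $x$ lies on a codeword that is heavy for $S'$ and contains no input of $S'\setminus\{x\}$ with demonstrated label $1$, predict $0$.
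3. Predict $1$.

Step 1 is always correct. Let $b_{c,F}$ be the target's component in the copy of $x$.

A mistake in step 3 requires $x\in c$. The label $1$ is never demonstrated on $c$, so $c$ is not heavy, since otherwise step 2 would apply. This bounds such mistakes by $(1+\eta)|S'|/q+12n/(\eta q)$ in each copy.

A mistake in step 2 requires $x\in F$, so the withheld label at $x$ is $1$ or a guard. If it is $1$, then $x$ is the only input of $S'$ labeled $1$ on some heavy codeword. By (C2), this happens at most $15\eta^{-2}q\log q$ times per copy. If it is $z_i$, then $x$ is the only input labeled $z_i$ with its value of $\phi_i$. This happens at most $jq$ times in total. ∎

**Lemma 6.** *If $\mathcal H$ has $W$ inputs, then*
$$\mathfrak L_m(\mathcal H)\ge\frac1q\Bigl(1-\frac1q-\frac{2m}W\Bigr).$$

*Proof.* Let the inputs be uniform. Independently in each copy, draw a uniform word $f$, draw $c$ uniformly from the codewords disjoint from $f$, and use $b_{c,f}$. Draw $t$ independently and uniformly from $[q]^j$. Demonstrate $1$ on $f$ and $0$ elsewhere.

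Fix the training inputs and a test input $x$ not among them. Let $u$ be the number of distinct training inputs in the row of $x$. With probability $(q-u)/q$, none of them lies on $f$. Conditional on any such sample:

- label $0$ is wrong with probability $1/(q-u)\ge1/q$;
- label $1$ is wrong with probability at least $\frac{q-u-1}{q-u}\cdot\frac1q$, by (C1);
- each guard is wrong with probability $1/q$.

So every learner errs with probability at least $(q-1-u)/q^2$. The test input is seen with probability at most $m/W$, and $\mathbb E u\le mq/W$. The error averaged over the target is thus at least
$$q^{-2}\bigl((q-1)(1-m/W)-mq/W\bigr),$$
which implies the claim. ∎

### 6.2 Proof of Theorem A

**The class.** Let $K,\rho$ be given by Lemma 2 for $j=3$ and $\beta=2$. For large integers $q_1<q_2<\cdots$, take the corresponding sets $E_i\subseteq[q_i]^3$ and translate them to be vertex-disjoint.

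Block $i$ is a code class with parameters $(q_i,|E_i|,(\log q_i)^{-1/4})$, whose rows are indexed by $E_i$. Let $\mathcal H$ be the disjoint product of all blocks, guarded by the map that sends an input to the index of its row. It has five labels.

Choose the sequence so that $q_i^3\le q_{i+1}^{\rho}$ and the blocks before $i$ have at most $q_i$ inputs in total. Fix $q=q_i$, let $q^2\log^2q\le m\le q^3/\log q$, and put $N=m+1$.

**Lower bound.** Block $i$ has at least $q^3/2$ inputs. Applying Lemma 6 to it gives
$$\mathfrak L_m(\mathcal H)\ge\frac1q\Bigl(1-\frac1q-\frac4{\log q}\Bigr).$$

**Upper bound.** Split a set $S$ with $|S|\le N$ into four parts.

- On earlier blocks, predict arbitrarily. This costs at most $q$ mistakes.
- On block $i$, use Lemma 5. This costs at most $(1+(\log q)^{-1/4})N/q+O(q\log^{3/2}q)$.
- On rows of later blocks with more than $\sqrt N$ inputs of $S$, predict $1$. This label is wrong at only one input per row, so the cost is at most $\sqrt N$.
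- On the other rows of later blocks, use Lemma 3 with $w=\sqrt N$. At most $N\le q_{i+1}^\rho$ such rows meet $S$, so their indices form a $(K,1)$-sparse set. The cost is at most $9K\sqrt N$.

Since $N\ge q^2\log^2q$, the total is $(1+o(1))N/q$, uniformly in $m$. Lemma 1 gives the upper bound. It also shows that $\mathcal H$ is learnable, since $q_i\to\infty$. ∎

### 6.3 The Lower Bound in Theorem B

Put $\eta=\theta/10$, $j=\ell-2$ and $q=\lfloor(1-2\eta)/\varepsilon'\rfloor$. For small $\varepsilon$ we have $q\ge\max\{q_0,1/\eta,\ell\}$ and $q\ge(1-3\eta)/\varepsilon'$.

Take one copy of the code class with parameters $(q,q^3,\eta)$ for each point of $[q]^j$. Guard their disjoint product by the index of the copy. The resulting class $\mathcal H$ has $\ell$ labels and $W=q^{\ell+2}$ inputs. It is learnable because its domain is finite. Also $jq\le\Gamma=O(q^2)$.

If $m<\eta W/2$, Lemma 6 gives $\mathfrak L_m>(1-2\eta)/q\ge\varepsilon'$. Hence
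$$m_{\mathcal H}(\varepsilon')\ge\eta q^{\ell+2}/2.\tag{3}$$

For accuracy $\varepsilon$, set
$$w=\frac{\Gamma}{\eta\varepsilon},\qquad N=\Bigl\lceil w\Bigl(\frac{\ell^2}{\eta\varepsilon}\Bigr)^j\Bigr\rceil,$$
and let $|S|\le N$. Use the code rule on the copies containing more than $w$ inputs of $S$. If $j=0$, use it on the single copy regardless. In both cases at most $N/w$ copies are involved. Since $jq\le\Gamma\le\eta\varepsilon N$, the rule makes at most $(1+\eta)N/q+2\eta\varepsilon N$ mistakes.

On the remaining copies, Lemma 3 with $(K,\beta)=(1,j)$ gives at most $j^2N(w/N)^{1/j}\le\eta\varepsilon N$ mistakes. Finally,
$$\frac{1+\eta}q\le\frac{(1+\eta)(1-10\eta)}{1-3\eta}\,\varepsilon\le(1-6\eta)\varepsilon.$$
The total is at most $\varepsilon N$, so $m_{\mathcal H}(\varepsilon)\le N=O(q^2\varepsilon^{1-\ell})$ by Lemma 1. Dividing (3) by this bound gives the ratio $\Omega(q^\ell\varepsilon^{\ell-1})=\Omega(\varepsilon^{\ell-1}/\varepsilon'^\ell)$. ∎

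## 7 A Reduction through Deep Intersections

**Proposition 7.** *Let $r\ge1$ be an integer and $R=\ell r+1$. Suppose that $\mathcal I_R(\mathcal H)$ has a full-set learner with $M\ge1$ examples and expected error at most $1/(2\ell+2)$. Then for $0<\varepsilon\le1/r$,*
$$m_{\mathcal H}(\varepsilon)=O\Bigl(M\,\frac r{(r\varepsilon)^\ell}\log^3\frac2\varepsilon\Bigr).$$

*Proof.* The first two steps adapt [1, Sections 9 and 13]. The first uses the minimax sampling argument of [10]. Fix a sequence of inputs $x_1,\dots,x_N$ with $N\ge2M$, and put $\tau=1/(\ell+1)$.

**Prediction families.** Averaging over seeds and orderings, we may assume that the full-set learner maps a multiset of examples to a label distribution at each input.

Let $g\in\mathcal I_R(\mathcal H)$ be defined at a nonempty set $D$ of positions. For each distribution on $D$, some multiset of $M$ examples $(x_i,g(x_i))$ gives error at most $\tau/2$. By the minimax theorem, some random multiset gives expected error at most $\tau/2$ at every $i\in D$.

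Draw $T=\lceil2\tau^{-2}\log(N/M)\rceil$ independent such multisets and average their predictions. By Hoeffding's inequality, a fixed position has error at least $\tau$ with probability at most $M/N$. Some draw therefore has at most $M$ exceptional positions. At every other position of $D$, some correct label has mass greater than $\tau$, so a most probable label is correct.

Thus a vector in $\mathcal Y^N$ that is correct for $g$ on $D$ can be decoded from $T+1$ multisets of at most $M$ pairs $(i,g(x_i))$. The last multiset lists the exceptions, where the decoder takes the first label of the stored set.

For $h\in\mathcal H$, let $\mathcal F_h$ contain the vectors decoded from all descriptions of this format whose pairs $(i,A)$ satisfy $\emptyset\ne A\subseteq h(x_i)$. Then $|\mathcal F_h|\le\binom{2^\ell N+M}{M}^{T+1}$. We can therefore choose
$$\Lambda=O\bigl(M\log^2(eN/M)\bigr)\quad\text{with}\quad\Lambda\ge3\log(N|\mathcal F_h|)\ \text{ for all }h.$$
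The vector constructed for an intersection belongs to the family of each intersected hypothesis.

**Retained candidates.** The learner places its $N-1$ training inputs and the test input in uniformly random order. It uses the demonstrations only on a random set $J$ of $\lfloor N/2\rfloor$ training positions. By exchangeability, we may fix all $N$ examples, take $J$ uniform, and take the test position uniform outside $J$.

Retain $h$ if it accepts the demonstrations on $J$, and every vector in $\mathcal F_h$ that is correct for $h$ on $J$ is wrong for $h$ at no more than $\Lambda$ positions. A fixed set of more than $\Lambda$ positions avoids $J$ with probability at most $e^{-\Lambda/3}$. So the target is retained with probability at least $1-1/N$.

Any $a\le R$ retained candidates have a common label at each position of $J$. The vector for their intersection is therefore correct for all of them on $J$, and it is wrong for each at no more than $\Lambda$ positions. Where they have no common label, it is wrong for at least one. Hence there are at most $a\Lambda$ such positions.

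**Conflicts at every scale.** Let $\mu$ be a finitely supported distribution on retained candidates, and put
$$\nu_i=\min_y\Pr_{h\sim\mu}[y\notin h(x_i)].$$
For an integer $1\le s\le r$, draw one candidate and $\ell$ further groups of $s$ candidates, all independently from $\mu$. Assign each label of the first candidate at $x_i$ to its own group. Some member of that group rejects the label with probability at least
$$1-(1-\nu_i)^s\ge\tfrac12\min\{1,s\nu_i\}.$$
If this happens for all the assigned labels, the $\ell s+1$ candidates have no common label at $x_i$. With $\Lambda'=2^\ell(\ell+1)\Lambda$, it follows that
$$\sum_i\min\{1,s\nu_i\}^\ell\le s\Lambda'\qquad(1\le s\le r).\tag{4}$$

In particular, at most $s\Lambda'$ positions have $\nu_i>1/s$. We also have
$$\nu_i\le\frac1r\min\{1,r\nu_i\}+\sum_{s=2}^r\frac{\mathbf 1\{\nu_i>1/s\}}{s(s-1)}.$$
Sum over $i$, and apply Hölder's inequality and (4) with $s=r$ to the first term. This gives
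$$\sum_i\nu_i\le\Delta:=\frac Nr\Bigl(\frac{r\Lambda'}N\Bigr)^{1/\ell}+\Lambda'(1+\log r).$$

**Prediction.** For any finite set of retained candidates, the minimax theorem now gives label distributions $p_1,\dots,p_N$ such that each of these candidates satisfies
$$\sum_i\bigl(1-p_i(h(x_i))\bigr)\le\Delta.$$
Each such constraint is closed in the compact space of $N$-tuples of subprobability vectors on $\mathcal Y$. So one tuple satisfies the constraints of all retained candidates. Add any missing mass to a fixed label, and predict from $p_i$ at the test position $i$.

The tuple depends only on the inputs, $J$ and the demonstrations on $J$. The expected error is therefore at most $2\Delta/N+1/N$.

Let $G=r/(r\varepsilon)^\ell$, so that $1/\varepsilon\le G\le\varepsilon^{-\ell}$, and take $N=\lceil CMG\log^3(2/\varepsilon)\rceil$. Then
$$\frac{\Lambda'}N=O\Bigl(\frac{\log^2C}{C\,G\log(2/\varepsilon)}\Bigr).$$
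For a sufficiently large constant $C$, the expected error is at most $\varepsilon$. ∎

**Proof of the upper bound in Theorem B.** Let $r=\lfloor1/(2(\ell+1)^2\varepsilon)\rfloor$, which is at least one for small $\varepsilon$. Then $(\ell r+1)\varepsilon\le1/(2\ell+2)$. By (F1), Proposition 7 applies with $M=m_{\mathcal H}(\varepsilon)$. Use it at accuracy $\varepsilon'\le1/r$, and note that $r=\Theta(1/\varepsilon)$. ∎

**Proof of Theorem C(a).** The first inequality is trivial if $d_r\le2$. Suppose that $\mathcal I_r(\mathcal H)$ product-shatters $n>2$ inputs and that $m<n/2$. By (F1) and (F2),
$$\mathfrak L_m(\mathcal H)\ge\frac{1-m/n}{(\ell+1)r}>\frac1{2(\ell+1)r}.$$
This proves the first inequality. The second follows from (F3) and Proposition 7 with $\varepsilon=1/r$. The hidden factor is $\log^3(2r)\log((d_{\ell r+1}+2)|\mathcal Y|)$. ∎

**Proof of Theorem C(b).** By (F1), Proposition 7 applies with $r=1$ and gives $\alpha\le\ell$. Part (a) then gives $\beta\le\alpha\le\beta+1$. In particular, $\alpha\le1$ if $d_R$ is bounded.

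Otherwise, for every $n$, some $\mathcal I_R(\mathcal H)$ product-shatters $n$ inputs. A nonempty intersection of sets of size at most $\ell$ equals the intersection of at most $\ell$ of them: take one set, and one more for each label that must be removed. So each realized pattern needs at most $\ell n$ hypotheses. Thus $d_{\ell n}\ge n$ and $\beta\ge1$. ∎

## 8 Classes with Prescribed Exponents

Call $E\subseteq\mathbb N^j$ *$\beta$-dimensional* if it is $(K,\beta)$-sparse for some $K$ and, for each $n$, has $\Omega(n^\beta)$ edges in some $n$-box. Such sets exist for all $\beta\in[1,j]$. Take $\mathbb N^j$ when $\beta=j$, and otherwise a vertex-disjoint union of the sets of Lemma 2.

### 8.1 Sparse Grids

For $E\subseteq\mathbb N^\ell$, let $\mathcal G_E$ be the following version of the grid class of [1], with domain $E$:
$$h_{f,t}(x)=\{f(x)\}\cup\{i\in[\ell]:x_i\ne t_i\},\qquad f:E\to\{1,2\},\ t\in\mathbb N^\ell.$$
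Label $i$ is wrong only if $x_i=t_i$. Hence Lemma 3 applies with $w=1$ and with $i$ in place of $z_i$. In particular, every $\mathcal G_E$ is learnable.

**Lemma 8.** *For $\mathcal G_E$, the dimension $d_R$ is the largest number of edges of $E$ in an $R$-box. If $E$ is $\beta$-dimensional, then $d_R=\Theta(R^\beta)$, some rule makes $O(N^{1-1/\beta})$ mistakes on $N$ inputs, and $m_{\mathcal G_E}(\varepsilon)=\Theta(\varepsilon^{-\beta})$.*

*Proof.* The dimension is computed as in [1, Lemma 42]. Given an $R$-box, choose $R$ vectors $t$ whose coordinates cover its sides. The hypotheses $h_{f,t}$ for these vectors intersect in $\{f(x)\}$ throughout the box. As $f$ is arbitrary, the edges in the box are product-shattered.

Conversely, on a product-shattered set, some intersection of $R$ hypotheses omits label $i$ everywhere. The $i$th coordinate thus takes at most $R$ values on that set.

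The other claims follow from Lemmas 1 and 3 and Theorem C(a). ∎

### 8.2 Transversals

**Lemma 9.** *Let $1\le\alpha\le\ell$, and assume that $\alpha\ge2$ or $\ell\ge3$. There is a class $\mathcal T$ over finitely many labels, with at most $\ell$ correct labels per input, such that*
$$d_R=O(R^{\max\{1,\alpha-1\}}),\qquad m_{\mathcal T}(\varepsilon)=\Omega(\varepsilon^{-\alpha}),$$
*and some rule makes $O(N^{1-1/\alpha})$ mistakes on $N$ inputs.*

*Proof.* We define a domain partitioned into *cells* and a map $\phi$ into $\mathbb N^j$.

- If $\alpha\ge2$, let $j=\ell-1$ and let $E\subseteq\mathbb N^j$ be $(\alpha-1)$-dimensional. The domain is $E\times\mathbb N$, the map $\phi$ is the projection to $E$, and the cells are its fibers.
- If $\alpha<2$, let $j=2$ and let $E\subseteq\mathbb N^2$ be $\alpha$-dimensional. The domain is $E$, the map $\phi$ is the identity, and the cells are the fibers of $\phi_1$.

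Let $\mathcal B$ consist of the hypotheses equal to $\{1\}$ on at most one input of each cell and to $\{0\}$ elsewhere. Put $\mathcal T=\mathcal B^\phi$. Its label sets have size at most $j+1\le\ell$.

**Dimension.** Let $\mathcal I_R(\mathcal T)$ product-shatter $S$ with families $\mathcal A_x$. For each $i$, some realized pattern omits $z_i$ everywhere, so $\phi(S)$ lies in an $R$-box.

Whether an intersection contains $z_i$ at $x$ depends only on $\phi_i(x)$. If $z_i$ occurs in one member of $\mathcal A_x$, it is absent from another. Since choices at different inputs are independent, no other input of $S$ then has the same value of $\phi_i$. So guards occur in at most $jR$ of the families.

Every other family is $\{\{0\},\{1\}\}$. Two inputs with this family cannot share a cell, since both would have to take the value $\{1\}$ at once. The set $S$ meets $O(R^{\alpha-1})$ cells in the first construction and at most $R$ in the second. This proves the bound on $d_R$.

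**The rule.** If $\alpha<2$, use Lemma 3 with $w=1$. If $\alpha\ge2$, put $w=N^{1/\alpha}$. Predict $0$ in cells containing more than $w$ inputs of $S$, which costs at most $N/w$ mistakes. On the other cells, Lemma 3 costs
$$O\bigl(N(w/N)^{1/(\alpha-1)}\bigr)=O(N^{1-1/\alpha}).$$

**Lower bound.** In both constructions, for each $n$, there is a set $S$ of $\Omega(n^\alpha)$ inputs with at most $n$ in each cell and with $\phi(S)$ inside an $n$-box. Let the inputs be uniform on $S$, and let $t$ be uniform on the box.

Independently in each cell, select at most one input to have the value $\{1\}$, giving each input of $S$ probability $1/(2n)$. Always demonstrate the correct binary label.

Fix the training inputs and an unseen test input $x$. The input $x$ is selected with probability $1/(2n)$. Nothing in its cell is selected with probability at least $1/2$. The sample has the same conditional law under these two events.

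Label $0$ is wrong under the first event. Under the second, label $1$ is wrong and each guard is wrong with probability $1/n$. Every learner therefore errs with probability at least $1/(2n)$. It follows that $\mathfrak L_m(\mathcal T)\ge(1-m/|S|)/(2n)$, and so $m_{\mathcal T}(1/(4n))\ge|S|/2$. ∎

### 8.3 Proofs of Theorems C(c) and D

**Proof of Theorem C(c).** Let $E\subseteq\mathbb N^\ell$ be $\beta$-dimensional. If $\alpha=\beta$, use $\mathcal G_E$. Otherwise take the disjoint product of $\mathcal G_E$ and the class $\mathcal T$ of Lemma 9.

A product-shattered set splits into product-shattered sets of the two factors. So $d_R$ lies between its value for $\mathcal G_E$ and the sum of the two values. Since $\beta\ge\max\{1,\alpha-1\}$, we get $d_R=\Theta(R^\beta)$.

Running the two rules separately costs $O(N^{1-1/\alpha})$ mistakes, because $\beta\le\alpha$. Lemma 1 gives $m_{\mathcal H}(\varepsilon)=O(\varepsilon^{-\alpha})$, and $\mathcal T$ supplies the matching lower bound. ∎

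**Proof of Theorem D.** Apply Lemma 2 with $j=\ell$ to a sequence $n_1<n_2<\cdots$, and make the resulting sets $E_i$ vertex-disjoint. Let the sequence grow fast enough that
$$\sum_{k<i}|E_k|+\ell^2K\le\log n_i,\qquad n_i^2\le n_{i+1}^\rho.$$
For infinite $A\subseteq\mathbb N$, let $\mathcal H_A$ be the grid class on $\bigcup_{i\in A}E_i$. Put $\varepsilon_i=1/(2(\ell+1)n_i)$.

If $i\in A$, Lemma 8 and Theorem C(a) give $m_{\mathcal H_A}(\varepsilon_i)\ge n_i^\beta/4$.

If $i\notin A$ is large, put $N=\lceil\varepsilon_i^{-1}\log n_i\rceil\le n_i^2$. Among any $N$ inputs, those in later blocks form a $(K,1)$-sparse set. Lemma 3 labels them with at most $\ell^2K$ mistakes. Including the earlier blocks, there are at most $\log n_i$ mistakes. Hence
$$m_{\mathcal H_A}(\varepsilon_i)\le N-1\le\varepsilon_i^{-1}\log(1/\varepsilon_i).$$

Uncountably many sets $A$ give the same value of $\mathsf D(\mathcal H_A)$, while each set has only countably many finite modifications. So there are two such sets $A,A'$ with $A'\setminus A$ infinite. For $i\in A'\setminus A$,
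$$\Psi(\mathsf D(\mathcal H_A),\varepsilon_i)=\Psi(\mathsf D(\mathcal H_{A'}),\varepsilon_i)\ge m_{\mathcal H_{A'}}(\varepsilon_i)=\Omega(\varepsilon_i^{-\beta}).$$
The class $\mathcal H_A$ has both required properties along these indices. ∎

## References

[1] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

[2] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. ICLR, 2026.

[3] C. Chakraborty and C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.

[4] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 1995.

[5] D. Haussler, M. Kearns, H. S. Seung and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning* 25, 1996.

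[6] S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.

[7] V. Guruswami and P. Indyk. Expander-based constructions of efficiently decodable codes. FOCS, 2001.

[8] R. C. Blei and T. W. Körner. Combinatorial dimension and random sets. *Israel Journal of Mathematics* 47, 1984.

[9] T. Lechner and S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. COLT, 2024.

[10] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM* 63, 2016.
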